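\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Central Limit Theorem for Small Perturbations\\ of $p$-Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Central Limit Theorem fails for $p$-convex bodies with $0<p<1$. We ask how stable this failure is, for fixed $p$ and origin-symmetric bodies. First, we prove that every $p$-convex body in $\bR^n$ is within distance $1+n^{-1/2+o(1)}$ of a $p$-convex body most of whose marginals, in isotropic position, are approximately Gaussian. Then, we show that distance $1+n^{-1/(2-p)-o(1)}$ may not be enough. Finally, if the new body is only required to be $q$-convex for a fixed $q<p$, we show that the optimal distance is $1+\Theta(\log n/n)$.
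\end{abstract}

\section{Introduction}

Let $Y$ be a centered random vector in $\bR^n$ with invertible covariance matrix. The vector $X=\Cov(Y)^{-1/2}Y$ is isotropic, and we measure its concentration near a sphere by
$$\varepsilon(Y)=\bE\left|\frac{|X|^2}{n}-1\right|.$$
By a {\it body} we mean a compact star-shaped set $K=-K\subset\bR^n$ with the origin in its interior. When $Y$ is uniform in $K$ we write $X_K$ and $\varepsilon(K)$ for $X$ and $\varepsilon(Y)$, and we put
$$\Delta(K)=\bE_\theta\,\sup_{s\in\bR}\left|\bP(\theta\cdot X_K\leq s)-\bP(G\leq s)\right|,$$
where $\theta$ is uniform on $S^{n-1}$ and $G$ is a standard Gaussian. For any sequence of bodies $K_n\subset\bR^n$,
\begin{equation}\label{eq:sudakov}
\varepsilon(K_n)\to0\quad\Longrightarrow\quad\Delta(K_n)\to0 .
\end{equation}
This goes back to Sudakov \cite{S} and to Diaconis and Freedman \cite{DF} (see also \cite{B1}). Klartag \cite{K3} proved that both quantities tend to zero for convex bodies, as conjectured in \cite{ABP} and \cite{BV}. The optimal estimate $\Var|X_K|^2\leq Cn$ for convex bodies is due to Klartag and Lehec \cite{KL} (see also \cite{CK}).\\

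For $0<p<1$, a body $K$ is {\it $p$-convex} if $\lambda x+\lambda'y\in K$ whenever $x,y\in K$, $\lambda,\lambda'\geq0$ and $\lambda^p+\lambda'^p\leq1$. Equivalently, its gauge satisfies $\|x+y\|^p\leq\|x\|^p+\|y\|^p$. Grupel \cite{G} constructed a $\frac12$-convex body with a large subspace in which no marginal is close to Gaussian.

Grupel's example is finely tuned. It rests on a radial density $r^{n-1}e^{-(n-1)f(r)}$ whose two factors cancel exactly on a long interval, and a slight change of the body destroys the cancellation. We ask whether every counter-example has to be delicate:
\begin{center}
{\it How far must a $p$-convex body be moved before it satisfies the Central Limit Theorem?}
\end{center}
We use the distance $d(K,T)=\min\{b/a;\;aK\subseteq T\subseteq bK,\ a,b>0\}$. Since $\varepsilon$ and $\Delta$ are linear invariants, the Banach--Mazur distance gives the same statements. Our first result says that a vanishingly small perturbation always suffices.

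\begin{theorem}\label{thm:upper}
Let $0<p<1$, $n\geq n_0(p)$, and let $L$ be an integer with $\log n\leq L\leq n^{1/100}$. For every $p$-convex body $K\subset\bR^n$ there is a $p$-convex body $T$ such that
$$d(K,T)\leq1+\frac{C_pL^{13}}{\sqrt n}\qquad\text{and}\qquad\varepsilon(T)\leq\frac{C_p}{L}.$$
\end{theorem}

By (\ref{eq:sudakov}), $\Delta(T)\to0$ as $n\to\infty$, uniformly in $K$. A perturbation of size $\eta$ may change volumes by a factor $e^{\eta n}$, so one might expect that $\eta$ slightly larger than $1/n$ is already enough. This is false for every $p<1$.

\begin{theorem}\label{thm:lower}
Let $0<p<1$ and $n\geq n_0(p)$. There is a $p$-convex body $K\subset\bR^n$ such that every $p$-convex body $T$ with
$$d(K,T)\leq1+n^{-\frac1{2-p}}\log^{-6}n$$
satisfies $\Delta(T)\geq c_p>0$.
\end{theorem}

Letting $p\to0$, we see that the exponent $\frac12$ in Theorem \ref{thm:upper} cannot be replaced by a larger number independent of $p$. For a fixed $p$ the two theorems place the optimal exponent between $\frac12$ and $\frac1{2-p}$, and we do not determine it. The obstruction in Theorem \ref{thm:lower} disappears when $p$ is lowered by any fixed amount, and in that case we find the exact order.

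\begin{theorem}\label{thm:relaxed}
Let $0<q<p<1$ and $n\geq n_0(p,q)$.
\begin{enumerate}
\item[(i)] For every $p$-convex body $K\subset\bR^n$ there is a $q$-convex body $T$ such that
$$d(K,T)\leq1+C_p\frac{\log n}{n}\qquad\text{and}\qquad\Var|X_T|^2\leq C_pn.$$
\item[(ii)] There is a $p$-convex body $K\subset\bR^n$ such that for every body $T$ with $d(K,T)\leq1+\frac{\log n}{4n}$ and every $\theta\in S^{n-1}$, the Kolmogorov distance between $\theta\cdot X_T$ and $G$ is at least $\frac13$.
\end{enumerate}
\end{theorem}

The closest earlier results that we know of concern the isotropic constant. Klartag showed that a symmetric body at bounded distance from its convex hull is at bounded distance from a body with bounded isotropic constant \cite[Theorem 1.4]{K1}, and that for convex bodies the distance can be taken arbitrarily close to $1$ \cite{K2}. These results do not give Gaussian marginals. Moreover, the distance from a $p$-convex body to its convex hull may be as large as $n^{1/p-1}$. Our proofs make no use of the Central Limit Theorem for convex bodies.

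\begin{remark}
We choose Euclidean structures by maximizing a measure at a given determinant. This idea is taken from Bobkov \cite{B2} and from Artstein-Avidan and Katzin \cite{AK}. Measures spread over many distant translates were used by Klartag and Koldobsky \cite{KK} for the slicing problem. The unusual tail behavior of $p$-convex bodies, which is behind Theorem \ref{thm:relaxed}(ii), was studied by Litvak \cite{L}.
\end{remark}

From now on $c,C$ are positive constants that depend only on $p$ and may vary between occurrences, and the same goes for the constants in $O(\cdot)$. The dimension $n$ is always assumed to be large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the gauge of $K$, and $V(x)=\|x\|^p$. By Carath\'eodory's theorem, $V\leq(n+1)^{1-p}$ on $\conv K$. Under the probability density proportional to $e^{-V}$, the variable $V$ has the Gamma distribution with mean $n/p$ and is independent of $x/\|x\|$. We will also use the elementary inequality
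\begin{equation}\label{eq:merge}
r^p+r'^p-(r+r')^p\geq(2-2^p)\,r'^p,\qquad r\geq r'\geq0.
\end{equation}

\section{Perturbations within the Class}

In this section we prove Theorem \ref{thm:upper}. The idea is to split the space in two. In the directions where $K$ is short, we can afford to add a Euclidean term to $V$, and this produces a thin shell. In the directions where $K$ is long, we can afford to replace $K$ by a union of translates, whose centers form a thin shell. Set
$$\eta=\frac{L^{13}}{\sqrt n},\qquad a=L^{13},\qquad b=L^{10}\sqrt n,\qquad\beta=L^4,\qquad\rho=n^{-\frac1{2p}}.$$
The first lemma allows us to ignore a small proportion of the directions.

\begin{lemma}\label{lem:criterion}
Let $X$ be a centered random vector in $\bR^n$ with invertible covariance. Let $W=\Lambda X$ be a linear image of $X$ in a Euclidean space of dimension between $(1-\delta)n$ and $n$. If $\bE|MW\cdot W-\Tr M|\leq\delta n$ for every $0\leq M\leq\Id$, then $\varepsilon(X)\leq5\delta$.
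\end{lemma}
\begin{proof}
We may assume that $X$ is isotropic. Taking for $M$ the positive and negative spectral projections of $\Lambda\Lambda^*-\Id$, we see that this matrix has trace norm at most $2\delta n$. Hence $\Lambda^*\Lambda-\Id$ has trace norm at most $3\delta n$, and so $\bE\left||W|^2-|X|^2\right|\leq3\delta n$. The choice $M=\Id$ gives $\bE\left||W|^2-n\right|\leq2\delta n$.
\end{proof}

To make translations compatible with homogeneity, we introduce a scale variable $r$ that is nearly constant.

\begin{lemma}\label{lem:scale}
There is a continuous, subadditive, $p$-homogeneous function $F(x,r)$ on $\bR^n\times[0,\infty)$, even in $x$, such that $V(x)\leq F(x,r)\leq(1+\eta)V(x)$, and such that the probability measure $\mu$ with density proportional to $e^{-F(x,r)-br^p}$ satisfies
$$\mu\left(|r-1|>n^{-1/5}\right)\leq e^{-L^9}.$$
\end{lemma}
\begin{proof}
The function $F_0(x,r)=V(x)+\eta\min\{V(x-y);\;y\in r\conv K\}$ has all the required properties except the last one. Put $Z(r)=\int e^{-F_0(x,r)}dx/\int e^{-V}$. Then $Z$ is continuous, non-decreasing and at most $1$. If $r^p\leq1/n$ then $F_0\geq(1+\eta)V-1$, so $Z(r)\leq e^{1-\eta n/2}$. If $r^p=2n/p$ then $F_0=V$ on $\{V\leq2n/p\}$, so $Z(r)\geq\frac12$.

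Let $r_0$ maximize $Z(r)r^{-pb}$ subject to $r^p\geq\frac1{10n}$. Since $\eta n=L^3b$, the two estimates above force $r_0^p>1/n$. Therefore
$$Z(r_0r)\leq Z(r_0)\max\left\{r^p,\tfrac1{10}\right\}^b\qquad\text{for all }r\geq0.$$
Take $F(x,r)=F_0(x,r_0r)$. As $\int_1^\infty Z(r_0r)e^{-br^p}dr\geq Z(r_0)e^{-b}/b$, the density of $r$ under $\mu$ is at most $b\left(\max\{r^p,\frac1{10}\}e^{1-r^p}\right)^b$. Its integral over $|r-1|>n^{-1/5}$ is at most $Cb\exp(-cbn^{-2/5})\leq e^{-L^9}$.
\end{proof}

For a positive definite quadratic form $Q$, which we identify with its matrix, define
$$\Phi_Q(x,r)=a\left(r^2+\frac{2Q(x)}{pa}\right)^{p/2}-ar^p .$$
Note that $0\leq\Phi_Q\leq aQ(x)^{p/2}$. We call $Q$ {\it admissible} if $Q\leq\rho^2$ on $K$. In that case $\Phi_Q\leq\eta V$. We write $\Phi=\Phi_{\Id}$ and
$$\Omega=\left\{(x,r);\;|x|\leq L^3,\ |r-1|\leq n^{-1/5}\right\}.$$

\begin{prop}\label{prop:tilt}
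After a linear change of coordinates, $\Id$ is admissible and the following holds. There are linearly independent $z_1,\dots,z_k\in K$, $0\leq k\leq n$, whose dual basis in their span satisfies $|z_i^*|\leq L/\rho$. If $P$ is the orthogonal projection onto $\{z_1,\dots,z_k\}^\perp$ and $\nu$ is the probability measure proportional to $e^{-\Phi}\mu$, then
\begin{enumerate}
\item[(a)] $\nu(\Omega)\geq1-e^{-L^5}$;
\item[(b)] $\int_\Omega(\theta\cdot x)^2d\nu\leq2\beta/n$ for every $\theta\in S^{n-1}$;
\item[(c)] $\nu\left(\left|\frac n\beta Mx\cdot x-\Tr M\right|>5n/L\right)\leq e^{-L^2}$ for every $0\leq M\leq P$.
\end{enumerate}
\end{prop}
\begin{proof}
Maximize $\log\int e^{-\Phi_Q}d\mu+\frac\beta n\log\det Q$ over the admissible forms. The maximum is attained by compactness, and we choose coordinates in which it is attained at $\Id$. Thus
\begin{equation}\label{eq:max}
\int e^{\Phi-\Phi_Q}d\nu\leq(\det Q)^{-\beta/n}\qquad\text{for every admissible }Q.
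\end{equation}
For $Q=n^{-2/p}\Id$ we have $\Phi_Q\leq V/n$, while $\int Vd\mu\leq\int(F+br^p)d\mu=(n+1)/p$ by homogeneity. Comparing with this form and using Jensen's inequality, we get $\int e^{-\Phi}d\mu\geq e^{-CL^5}$. If $|r-1|\leq n^{-1/5}$ and $|x|>L^3$, then $\Phi\geq L^6/2$. Together with Lemma \ref{lem:scale}, this gives (a).

For (b), take $Q=\Id-s\,\theta\otimes\theta$ with $0<s<1$. Then $\Phi-\Phi_Q$ is non-negative everywhere and is at least $\frac s2(\theta\cdot x)^2$ on $\Omega$. Apply Jensen's inequality in (\ref{eq:max}) and let $s\to0$.

Next, in the manner of Auerbach's lemma, choose $k$ and $z_1,\dots,z_k\in K$ maximizing $(L/\rho)^k|z_1\wedge\dots\wedge z_k|$, the value for $k=0$ being $1$. Deleting a vector cannot increase this quantity, so $|z_i^*|\leq L/\rho$. Adding one cannot increase it either, so $|Pz|\leq\rho/L$ for all $z\in K$. Consequently, for $0\leq M\leq P$, both forms
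$$Q_\pm=(1-L^{-2})\Id\pm M/L$$
are admissible. They satisfy $\log\det Q_\pm\geq\pm\Tr M/L-3n/L^2$. On $\Omega$, Taylor's theorem gives $|\Phi_Q-Q(x)|\leq C(L^6n^{-1/5}+L^{12}/a)\leq1$ for every $Q\leq2\Id$. Hence (\ref{eq:max}) yields
$$\int_\Omega\exp\left(\mp\frac1L\left(Mx\cdot x-\frac\beta n\Tr M\right)\right)d\nu\leq e^{2+3L^2}.$$
Markov's inequality at the level $e^{5L^2}$, combined with (a), proves (c).
\end{proof}

We now define the translations. Let $h=\lfloor k/\beta\rfloor$. Let $\xi\in\bR^{\beta h}$ consist of $\beta$ independent blocks, each uniform on $\{\pm e_1,\dots,\pm e_h\}\subset\bR^h$ (if $h=0$ then $\xi=0$). Put
$$s(\xi)=\frac{L^5}{\rho}\sum_{i\leq\beta h}\xi_iz_i,\qquad Rx=\frac{\rho}{L^5}\,(z_i^*\cdot x)_{i\leq\beta h},$$
and let $S$ be the set of values of $s(\xi)$. Then
\begin{equation}\label{eq:shifts}
V(s(\xi))\leq b/L,\qquad Ps(\xi)=0,\qquad Rs(\xi)=\xi,\qquad\|R\|_{HS}^2\leq nL^{-8}.
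\end{equation}

\begin{prop}\label{prop:norm}
Let $U=F+\Phi+br^p$ and $N(x)=\min\{U(x-rs,r);\;r\geq0,\ s\in S\}$. Then $N$ is even, $p$-homogeneous and subadditive, and $V\leq N\leq(1+2\eta)V$. Moreover, let $X$ have density proportional to $e^{-N}$, and let $(Y,r)\sim\nu$ be independent of $\xi$. Then for every Borel set $E$,
$$\bP(X\in E)\leq6n^{1/p}\,\bP\left(Y+rs(\xi)\in E\right).$$
\end{prop}
\begin{proof}
Evenness and homogeneity are clear. Taking $r=0$ gives the upper bound on $N$, and $V(s)\leq b$ gives the lower bound. Write $U=H+(b-a)r^p$, where $H=F+\Phi+ar^p$ is subadditive. Suppose that $x_i=y_i+r_is_i$ for $i=1,2$, with $r_1\geq r_2$. Then $x_1+x_2=y+(r_1+r_2)s_1$, where $y=y_1+y_2+r_2(s_2-s_1)$. By (\ref{eq:merge}),
$$U(y,r_1+r_2)\leq U(y_1,r_1)+U(y_2,r_2)+r_2^p\left[H(s_2-s_1,0)-(2-2^p)(b-a)\right].$$
The bracket is negative, since $H(s_2-s_1,0)\leq4b/L$. So $N$ is subadditive.

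The function $U$ is subadditive too, and $U(-s,1)\leq n$. Hence increasing a minimizing $r$ by at most $n^{-1/p}$ increases $U(x-rs,r)$ by at most $1$, and
\begin{equation}\label{eq:dom}
e^{-N(x)}\leq en^{1/p}\sum_{s\in S}\int_0^\infty e^{-U(x-rs,r)}dr.
\end{equation}
Let $Z_U=\iint e^{-U}$. The sum in (\ref{eq:dom}) is $\#S\cdot Z_U$ times the density of $Y+rs(\xi)$. By (a), (b) and (\ref{eq:shifts}), we have $\nu(\Omega\cap\{|Rx|\leq\frac14\})\geq\frac12$. So there is $r$ with $|r-1|\leq n^{-1/5}$ and $\int_{|Rx|\leq1/4}e^{-U(x,r)}dx\geq Z_U/2$. The sets $\{|Rx|\leq\frac14\}+rs$, $s\in S$, are disjoint. Therefore $\int e^{-N}\geq\#S\cdot Z_U/2$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The body $T=\{N\leq1\}$ is $p$-convex, and $T\subseteq K\subseteq(1+2\eta)^{1/p}T$. The vector $X$ of Proposition \ref{prop:norm} is the product of a uniform vector in $T$ and an independent positive scalar. Thus $\varepsilon(T)\leq\varepsilon(X)$ by Jensen's inequality.

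By (\ref{eq:shifts}) there is an orthogonal projection $\Pi$ in $\bR^{\beta h}$, of corank at most $n/L$, with $\|\Pi R\|_{op}\leq L^{-7/2}$. Define
$$\Lambda x=\left(\sqrt{n/\beta}\,Px,\ \sqrt h\,\Pi Rx\right)\in\operatorname{Im}P\oplus\operatorname{Im}\Pi .$$
This space has dimension between $n-2n/L$ and $n$. When $(Y,r)\in\Omega$, the vector $\Lambda(Y+rs(\xi))$ is within $\sqrt n/L$ of $W_0=(\sqrt{n/\beta}\,PY,\sqrt h\,\Pi\xi)$.

Fix $0\leq M\leq\Id$ on this space and put $f=|M^{1/2}W_0|$. Since $\sqrt h\,\xi$ is isotropic, (c) shows that $|\bE_\xi f^2-\Tr M|\leq5n/L$ with probability at least $1-e^{-L^2}$. We now use Talagrand's inequality \cite{T}: a convex $1$-Lipschitz function of independent blocks, each of Euclidean norm at most $1$, deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. The function $f$ is convex and $\sqrt h$-Lipschitz in $\xi$. So, given $Y$, with probability at least $1-e^{-L^2}$,
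$$\left|f-(\bE_\xi f^2)^{1/2}\right|\leq CL\sqrt h\leq C\sqrt n/L.$$
By (a) and Proposition \ref{prop:norm}, the vector $W=\Lambda X$ therefore satisfies
$$\bP\left(|MW\cdot W-\Tr M|>Cn/L\right)\leq18n^{1/p}e^{-L^2}.$$
The right-hand side decays faster than any power of $n$. Also $|W|\leq n\|X\|\leq nN(X)^{1/p}$, so $\bE|W|^4\leq n^C$. The Cauchy--Schwarz inequality gives $\bE|MW\cdot W-\Tr M|\leq Cn/L$, and Lemma \ref{lem:criterion} finishes the proof.
\end{proof}

\section{A Stable Counter-Example}

In this section we prove Theorem \ref{thm:lower}. The volume of our body will lie along a long chain of regions, in which the Euclidean norm is alternately small and large. By $p$-convexity alone, a nearby body must give each region at least a fixed fraction of the volume of the preceding one. It can avoid having both small and large norms only by putting its volume at the end of the chain, and the last region will be too small for that. In this section we set
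$$L=\log^2n,\qquad t=\left\lceil(nL^2)^{\frac1{2-p}}\right\rceil,\qquad m=\left\lfloor\frac n{tL}\right\rfloor,\qquad[j]=\{1,\dots,j\}.$$
Note that $m\geq n^c$, $t^2/n\geq n^c$ and $m/n\geq n^{-1/(2-p)}\log^{-6}n$.\\

We need two constructions on the line. Let $I=[-\frac12,\frac12]$, and let $\mathsf C=-\mathsf C$ be a union of $k'$ closed intervals of length $k$, separated by gaps of length $1$. Put $g(\lambda)=\log\left(\vol(\mathsf C+\lambda I)/\vol\mathsf C\right)$ and $\delta(\lambda)=\min\{\lambda^p,|\lambda^p-1|\}$. We fix $k$ and $k'$, depending on $p$, so that
\begin{equation}\label{eq:comb}
g(\lambda)\leq g(1)\lambda^p-c\,\delta(\lambda)\qquad\text{for all }\lambda\geq0.
\end{equation}
This is possible. For $\lambda\leq1$ we have $g(\lambda)=\log(1+\lambda/k)$, so $g(\lambda)/g(1)\leq\lambda+C\delta(\lambda)/k$, while $\lambda^p-\lambda\geq c\,\delta(\lambda)$. For $\lambda\geq1$ we have $g(\lambda)-g(1)=\log\left(1+\frac{\lambda-1}{k'(k+1)}\right)$, which is at most $\frac12g(1)(\lambda^p-1)$ when $k'$ is large.

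The second construction uses the familiar set $S=\{0,1,3\}$, which has seven differences but only six sums. Let $\mathsf D=10+S+\frac12I$ and $\mathsf Z=10-S$. Then $\vol(\mathsf D+\mathsf Z)=\frac73\vol\mathsf D$ and $\vol(\mathsf D-\mathsf Z)=2\vol\mathsf D$.

For $\sigma\in\{\pm1\}^t$ and an integer $d=d(p)$ to be chosen, define
$$P_\sigma=\mathsf C^{dt}\times\prod_{l=1}^t\sigma_l\mathsf D,\qquad Q_\sigma=I^{dt}\times\prod_{l=1}^t\sigma_l\mathsf Z,\qquad\Gamma=t\left(dg(1)+\log\tfrac73\right).$$
Distances in $\bR^{(d+1)t}$ are measured in the $\ell_\infty$ norm. With $C_0=20(2-2^p)^{-1/p}$, let
$$R_\sigma(\lambda,u,\sigma')=P_\sigma+\lambda Q_{\sigma'}+\{0\}\times C_0u^{1/p}[-1,1]^t\qquad\text{if }\lambda^p>\tfrac12.$$
If $\lambda^p\leq\frac12$ we use the same formula with $Q_{\sigma'}$ enlarged to $I^{dt}\times[-10,10]^t$, so that the set does not depend on $\sigma'$. We will repeatedly use the following fact:
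\begin{equation}\label{eq:fat}
\vol(E+[-s,s])\leq(1+4s)\vol E\quad\text{if $E\subset\bR$ is a union of intervals of length at least $\tfrac12$.}
\end{equation}

\begin{lemma}\label{lem:block}
For a suitable $d=d(p)$ the following holds.
\begin{enumerate}
\item[(i)] If $E$ is a compact subset of the $\frac1t$-neighborhood of $P_\sigma$, then $\vol(E+Q_\sigma)\geq ce^\Gamma\vol E$.
\item[(ii)] Suppose that $\sigma'$ equals $\sigma$ or differs from it in at least $t/4$ places. Let $\chi=1$ if $\lambda^p>\frac12$ and $\sigma'\neq\sigma$, and let $\chi=0$ otherwise. Then for all $\lambda,u\geq0$,
$$\log\frac{\vol R_\sigma(\lambda,u,\sigma')}{\vol P_\sigma}\leq\Gamma(\lambda^p+u)-ct\left(\delta(\lambda)+u+\chi\right).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Fubini's theorem we may add the factors of $Q_\sigma$ one at a time. Adding $(1-\frac2t)I$ to a subset of $\mathsf C+[-\frac1t,\frac1t]$ multiplies its length by at least $\frac{k+1}{k+2/t}$, by the one-dimensional Brunn--Minkowski inequality applied near each of the $k'$ intervals. Adding $\mathsf Z$ to a subset of $\mathsf D+[-\frac1t,\frac1t]$ multiplies its length by at least $\frac73$. Indeed, we may treat each residue modulo $1$ separately, and a set $S'\subseteq S$ of size $1,2,3$ has $\#(S'-S)=3,5,7$ respectively.

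(ii) The first $dt$ coordinates contribute $dt\,g(\lambda)$. If $\lambda^p\leq\frac12$, the $l$-th remaining coordinate is within $C(\lambda+u^{1/p})$ of $\sigma_l\mathsf D$. Otherwise it is within $C(|\lambda-1|+u^{1/p})$ of $\sigma_l\mathsf D+\sigma'_l\mathsf Z$. By (\ref{eq:fat}), in both cases the last $t$ coordinates contribute at most
$$t\lambda^p\log\tfrac73-\tfrac t4\chi\log\tfrac76+Ct(\delta(\lambda)+u),$$
with $C$ independent of $d$. Now use (\ref{eq:comb}) and $\Gamma\geq dt\,g(1)$, and take $d$ large.
\end{proof}

Write $\bR^n=\left(\bR^{(d+1)t}\right)^m\times\bR^{n_1}$, so that $n-n_1=O(n/L)$. We call the first $m$ components {\it blocks}. Let $B$ be the Euclidean unit ball of $\bR^{n_1}$.

\begin{lemma}\label{lem:code}
There are a set $\cI=-\cI\subset\{\pm1\}^t$ of size $2\lceil e^{n/t}\rceil$, any two elements of which differ in at least $t/4$ places, and vectors $\xi_\sigma=-\xi_{-\sigma}\in\bR^{n_1}$, $\sigma\in\cI$, of length $L$, such that:
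\begin{enumerate}
\item[(i)] For every subspace $F$ of dimension $f=\lceil n/L\rceil$, we have $|\mathrm{Proj}_F\xi_\sigma|\geq\frac L2\sqrt{f/n}$ for all but $2n^3$ indices $\sigma$.
\item[(ii)] For $0\leq u\leq n$, the set $\Xi(u)$ of finite sums $\sum\mu_a\xi_{\sigma_a}$ with $\sum|\mu_a|^p\leq u$ is covered by at most $\exp(2ut/L^2)$ translates of $\frac{2ut}{nL}B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\lceil e^{n/t}\rceil$ pairs $(\sigma,\xi_\sigma)$ independently and uniformly, and add their negatives. Since $n/t=o(t)$, the separation holds with probability $1-o(1)$ by Hoeffding's inequality. For a fixed $F$ we have $\bP(|\mathrm{Proj}_F\xi_\sigma|^2<L^2f/(2n))\leq e^{-cf}$. So this happens for $n^3$ of the independent vectors with probability at most $(\#\cI\cdot e^{-cf})^{n^3}\leq e^{-n^3}$. A union bound over a $\frac1n$-net of projections, of size $(Cn)^{n^2}$, gives (i).

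For (ii), the terms with $|\mu_a|\leq1/t$ have total length at most $Lut^{p-1}\leq ut/(nL)$. There are at most $ut^p$ other terms. Rounding their coefficients to multiples of $1/t$ causes an error with the same bound, and leaves at most $e^{2n/t}$ possibilities for each term. Finally, $ut^p\cdot2n/t\leq2ut/L^2$.
\end{proof}

We can now define the body. Let $C_\sigma=P_\sigma^m\times B$. Let $Z_{\sigma,j}$ be the set of vectors whose $j$-th block lies in $Q_\sigma$, whose other blocks vanish, and whose last component is $(-1)^j\xi_\sigma$. For a constant $A=A(p)$ to be chosen, put
$$w_j=e^{pj(\Gamma+A)/n},\qquad\tau_j=w_j-w_{j-1},\qquad w_J=1+\sum_{j\in J}\tau_j\quad(J\subseteq[m]).$$
The $\tau_j$ are increasing, so $w_J\geq w_{\#J}$. Also $\tau_j=(1+o(1))p\Gamma/n$ and $w_J=1+o(1)$, uniformly. Let $K$ be the set of all finite sums
\begin{equation}\label{eq:rep}
x=\sum_ir_iy_i+\sum_a\mu_az_a,\qquad r_i,\mu_a\geq0,\qquad\sum_ir_i^p+\sum_a\tau_{j(a)}\mu_a^p\leq1,
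\end{equation}
where $y_i\in\bigcup_{\sigma\in\cI}C_\sigma$ and $z_a\in\bigcup_{\sigma\in\cI}Z_{\sigma,j(a)}$. By concavity of $s\mapsto s^p$, the vectors in (\ref{eq:rep}) may be taken linearly independent, so $K$ is compact. It is a $p$-convex body.

The regions of the chain are as follows. For $\sigma\in\cI$ and $J\subseteq[m]$, let $E_{\sigma,J}$ be the set of all $x$ such that in the vector $w_J^{1/p}x$
\begin{itemize}
\item each block $j\notin J$ is within $1/t$ of $P_\sigma$, and each block $j\in J$ is within $1$ of $P_\sigma+Q_\sigma$;
\item the last component lies in $2B+\sum_{j\in J}(-1)^j\xi_\sigma$.
\end{itemize}
These sets are pairwise disjoint, because $\mathsf D\subset[9,14]$ and $\mathsf D+\mathsf Z\subset[16,24]$.

\begin{prop}\label{prop:volume}
For a suitable $A=A(p)$, we can write $K=K_0\cup\bigcup_{\sigma\in\cI}K_\sigma$, where $K_0$ and each $K_\sigma$ have volume at most $e^{-2m}\vol K$, and
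$$\left(1+\frac mn\right)K_\sigma\subseteq\bigcup_{J\neq[m]}E_{\sigma,J}.$$
\end{prop}
\begin{proof}
The constants in this proof do not depend on $A$, once $n$ is large in terms of $A$. The sets $C_\sigma$ are disjoint and have a common volume $v$, so $\vol K\geq\#\cI\cdot v$.

In (\ref{eq:rep}) put $r=\sum r_i$. The coordinates of $x$ are bounded by $n^C$, and its last component lies in $rB+\Xi(Cn/t)$. By Lemma \ref{lem:code}(ii), the points with $r\leq1-L^{-1/4}$ fill a volume of at most
$$v\,n^{Cmt}e^{Cn/L^2}\left(1-L^{-1/4}+C/L\right)^{n_1}\leq ve^{-n/L}.$$
We put them in $K_0$, and assume from now on that $r=1-o(1)$.

{\it Parameters.} Let $\sigma$ be the index of a vector $y_i$ with the largest coefficient. Among the terms with $j(a)=j$, let $\sigma^j$ be the index of one with the largest coefficient (if there are any), and put
$$\lambda_j=\sum_{j(a)=j}\frac{\mu_a}r,\qquad u_j=\sum_{j(a)=j}\left(\frac{\mu_a}r\right)^p-\lambda_j^p.$$
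Define $u_0$ by
\begin{equation}\label{eq:r}
r^{-p}=1+u_0+\sum_j\tau_j(\lambda_j^p+u_j),
\end{equation}
so that $u_0\geq\sum(r_i/r)^p-1$. Let $J=\{j;\;\lambda_j^p>\frac12\}$. Let $\chi_j=1$ if $j\in J$ and $\sigma^j\neq\sigma$, and let $\chi_j=0$ otherwise. Finally, put
$$\cE=nu_0+t\sum_j\left(\delta(\lambda_j)+u_j+\chi_j\right),\qquad\alpha=\sum_{j\in J,\ \chi_j=0}(-1)^j\lambda_j .$$
Note that $\cE\leq Cn$. Merge the coefficients $\mu_a/r$ of block $j$ one by one into the largest. By (\ref{eq:merge}), the $p$-th powers of all but the largest sum to at most $u_j/(2-2^p)$. The same holds for the $r_i/r$, with $u_0$ in place of $u_j$. Hence the $j$-th block of $x/r$ is within $Cu_0^{1/p}$ of $R_\sigma(\lambda_j,u_j,\sigma^j)$, and the last component of $x/r$ lies in $B+\alpha\xi_\sigma+\Xi(C\cE/t)$.

{\it Volume.} Divide the representations into cells by fixing $\sigma$, $J$, $(\sigma^j)_{j\in J}$ and the integer parts of
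$$t(\lambda_j+\lambda_j^p),\quad tu_j\quad(j\in[m]),\qquad nu_0,\qquad n^Dr,\qquad n^D\alpha,$$
where $D$ is a large constant. Within a cell, $\cE$ varies by at most $Cm$. Fix the parameters of one member of a cell. For every point $x$ of that cell, the $j$-th block of $x/r$ is within $C(u_0+1/t)$ of $R_\sigma(\lambda_j,u_j+1/t,\sigma^j)$, and the last component lies in $(1+\frac1n)B+\alpha\xi_\sigma+\Xi(C(\cE+m)/t)$. By (\ref{eq:fat}) and Lemmas \ref{lem:block}(ii) and \ref{lem:code}(ii), these points fill a volume of at most
$$v\,r^n\exp\Big(\Gamma\sum_j(\lambda_j^p+u_j)-c(\cE-nu_0)+C\cE/L+Cm\Big).$$
Both $r^{-p}$ and $w_J$ are $1+o(1)$, and $|\lambda_j^p-1_J(j)|=\delta(\lambda_j)$. So (\ref{eq:r}) and the mean value theorem give
$$n\log r\leq-\frac np\log w_J-nu_0-\Gamma\sum_j\left(\lambda_j^p+u_j-1_J(j)\right)+o(1)\cE.$$
Since $\frac np\log w_J\geq(\Gamma+A)\#J$, the volume of the cell is at most
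\begin{equation}\label{eq:cell}
v\exp\left(Cm-A\,\#J-c\,\cE\right).
\end{equation}
The sum of $e^{-c\cE/2}$ over the cells with a given $\sigma$ is at most $e^{Cm}$. Indeed, the values of $\lambda_j$ and $u_j$ contribute a bounded factor for each $j$. So do the values of $\sigma^j$, because $\#\cI\cdot e^{-ct/2}\leq1$. The last three integer parts take at most $n^C$ values.

Let $K_\sigma$ consist of the points having a representation with index $\sigma$, $J\neq[m]$ and $\cE\leq m\sqrt L$, and put all remaining points in $K_0$. By (\ref{eq:cell}),
$$\vol K_\sigma\leq ve^{Cm},\qquad\vol K_0\leq\#\cI\cdot v\,e^{Cm}\left(e^{-Am}+e^{-cm\sqrt L}\right)+ve^{-n/L}.$$
As $\#\cI\geq e^{mL}$, the volume bounds follow for large $A$.

{\it Inclusion.} If $\cE\leq m\sqrt L$, then $\cE/t\leq t^{-p}/L^2$ and $\cE/n=o(1/t)$. So all $\chi_j$ vanish, and all $u_j^{1/p}$, $0\leq j\leq m$, are $o(1/t)$. Moreover, $\lambda_j=o(1/t)$ for $j\notin J$, $\sum_{j\in J}|\lambda_j-1|=o(1/L)$, and $\Xi(C\cE/t)\subseteq o(1)B$. By (\ref{eq:r}) we have $(1+\frac mn)w_J^{1/p}r=1+o(1/t)$. Since $|\alpha\xi_\sigma|\leq2mL\leq t$, the description of $x/r$ above shows that $(1+\frac mn)x\in E_{\sigma,J}$.
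\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After scaling, $K\subseteq T\subseteq(1+\frac mn)K$. Let $\pi(J)$ be the proportion of the volume of $T$ that lies in $\bigcup_\sigma E_{\sigma,J}$. By Proposition \ref{prop:volume}, $\sum_{J\neq[m]}\pi(J)\geq1-e^{-m}$.

Let $J\neq[m]$, let $j$ be the smallest index outside $J$, and let $J'=J\cup\{j\}$. If $x\in T\cap E_{\sigma,J}$ and $z\in Z_{\sigma,j}$, then $\tau_j^{-1/p}z\in K\subseteq T$. Since $T$ is $p$-convex and $w_{J'}=w_J+\tau_j$,
$$w_{J'}^{-1/p}\left(w_J^{1/p}x+z\right)\in T\cap E_{\sigma,J'}.$$
By Lemma \ref{lem:block}(i) and Fubini's theorem,
$$\pi(J')\geq ce^\Gamma\left(1+\tau_j/w_J\right)^{-n/p}\pi(J).$$
If $J=[j-1]$ then $\tau_j/w_J=\tau_1$, and we get $\pi([j])\geq ce^{-A}\pi([j-1])$. Otherwise $w_J\geq w_j$, so $\tau_j/w_J\leq\tau_1/(1+\tau_1)$, and we get $\pi(J')\geq e^{ct^2/n}\pi(J)$. Each $J'$ arises from at most $m$ sets $J$, so the sets that are not initial segments have total weight $o(1)$. It follows that
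$$\sum_{j\text{ even}}\pi([j])\geq c\qquad\text{and}\qquad\sum_{j\text{ odd}}\pi([j])\geq c.$$

Let $Y$ be the last component of a uniform point of $T$. On the even regions $|Y|\leq2$, and on the odd regions $|Y+\xi_\sigma|\leq2$. Let $F$ be spanned by eigenvectors of the $f$ smallest eigenvalues of $\Cov(Y)$. By Proposition \ref{prop:volume}, the exceptional indices in Lemma \ref{lem:code}(i) have total probability at most $(2n^3+1)e^{-m}$. The odd regions therefore give $\bE|\mathrm{Proj}_FY|^2\geq cL^2f/n$, and so the other $n_1-f$ eigenvalues are at least $cL^2/n$.

The normalized coordinates of $Y$ along the corresponding eigenvectors are $n_1-f$ coordinates of $X_T$ in some orthonormal basis. On the even regions their squares sum to at most $Cn/L^2$. The squares of the remaining coordinates have total expectation $O(n/L)$. Hence $\bP(|X_T|^2\leq n/\sqrt L)\geq c$. Averaging over $\theta$ gives $\bE_\theta\bP(|\theta\cdot X_T|\leq L^{-1/8})\geq c/2$, whereas $\bP(|G|\leq L^{-1/8})\to0$. Thus $\Delta(T)\geq c/5$.
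\end{proof}

\section{Perturbations with a Smaller Exponent}

In this section we prove Theorem \ref{thm:relaxed}. We find a thin ellipsoidal shell that carries a polynomially small but isotropic part of the mass of $K$. Then we shrink $K$ slightly in all other directions, so that this part dominates.

Let $\mu$ now be the probability measure with density proportional to $e^{-V}$, and let $h=\sqrt n\log n$. For an invertible matrix $A$ put
$$\varrho(x)=\frac{|Ax|}{\|x\|},\qquad u(x)=\frac{Ax}{|Ax|},\qquad w=\frac{\varrho^h}{(1+\varrho^h)^2},\qquad\|A\|=\max_{z\in K}|Az|.$$
Note that $w\leq e^{-h|\log\varrho|}$ and that $\log w$ is an $h$-Lipschitz function of $\log\varrho$.

\begin{prop}\label{prop:shell}
There is a matrix $A$ such that $\int w\,d\mu\geq n^{-2/p}$, the probability measure $\nu$ proportional to $w\mu$ satisfies $\int u\otimes u\,d\nu=\Id/n$, and $\|A\|\leq Cn^{1/p-1/2}$.
\end{prop}
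\begin{proof}
By John's theorem for $\conv K$, we may assume that $|x|\leq\|x\|\leq n^{1/p}|x|$. We maximize
$$\Psi(A)\,|\det A|^{\frac1{4n}},\qquad\text{where}\quad\Psi(A)=\int\frac{d\mu}{1+\varrho^h}.$$
Choose $z\in K$ with $|Az|=\|A\|$, and let $\theta=u(z)$. A translation by $sz$, $|s|\leq1$, changes the density of $\mu$ by a factor of at most $e$. So the density of $\theta\cdot Ax$ is at most $2/\|A\|$, and H\"older's inequality gives
$$\Psi(A)\leq\int\|x\|^{1/2}|\theta\cdot Ax|^{-1/2}d\mu\leq C\left(n^{1/p}/\|A\|\right)^{1/2}.$$
Also $|\det A|^{1/n}\leq n^{1/p}\|A\|$ and $\Psi(\Id)\geq\frac12$. Hence a maximizer exists, and it satisfies $\|A\|\leq Cn^{3/p}$ and $\Psi(A)\geq cn^{-1/p}$. Differentiating along $e^{sM}A$ for symmetric $M$, we obtain
$$h\int w\;u\otimes u\,d\mu=\frac{\Psi(A)}{4n}\,\Id,$$
which proves the first two claims.

It follows that the set $E=\{\frac12\leq\varrho\leq2,\ n\leq V\leq2n/p,\ |\theta\cdot u|\leq2/\sqrt n\}$ has $\nu(E)\geq\frac12$. On $E$ we have $|Ax|\geq n^{1/p}/2$ and $|\theta\cdot Ax|\leq\ell$, where $\ell=Cn^{1/p-1/2}$. Suppose that $\|A\|\geq18\ell$, and consider the disjoint translates $E+3j\ell z/\|A\|$, $j=0,\dots,6$. On $E$, each of these translations changes $V$ by at most $1$ and $\log\varrho$ by $O(1/n)$. So each of the seven translates has $\nu$-measure at least $\frac16$, which is impossible.
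\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relaxed}]
(i) Let $\omega=\max\{w,n^{-6/p}\}$ and $\phi=-\frac1n\log\omega$, and let $T$ be the body with gauge $e^{\phi(x)}\|x\|$. Since $0\leq\phi\leq\frac{6\log n}{pn}$, the bound on $d(K,T)$ holds.

To check $q$-convexity, let $\|y\|=1$ and $\|z\|=\lambda\in(0,1]$, with $y+z\neq0$. It is enough to show that
$$e^{q(\phi(y+z)-\phi(y))}(1+\lambda^p)^{q/p}\leq1+e^{q(\phi(z)-\phi(y))}\lambda^q.$$
Since $q<p$ and $\phi=o(1)$, this holds if $\phi(y+z)-\phi(y)\leq c_{p,q}\lambda^q$. We may therefore assume that $\lambda^q\leq C_{p,q}\log n/n$. As a function of $\varrho$, $\log\omega$ is constant outside $[\frac12,2]$, so it is $2h$-Lipschitz both in $\varrho$ and in $\log\varrho$. Changing the numerator and the denominator of $\varrho$ in turn, we get
$$\phi(y+z)-\phi(y)\leq\frac{Ch}n\left(\|A\|\lambda+\lambda^p\right)\leq C_{p,q}\left(n^{\frac1p-\frac1q}\log^{\frac1q}n+\frac hn\right)\lambda^q=o(1)\lambda^q.$$
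Thus $T$ is $q$-convex.

A uniform point of $AT$ has the form $Du(x)$ with $D=\zeta\,\omega(x)^{1/n}\varrho(x)$. Here $x$ has law proportional to $\omega\mu$, and $\zeta$ is independent of $x$ with density $ns^{n-1}$ on $[0,1]$. By Proposition \ref{prop:shell}, the law of $x$ is within $n^{-4/p}$ of $\nu$ in total variation, and $\nu(h|\log\varrho|>\frac6p\log n)\leq n^{-4/p}$. Hence $D=1+O(n^{-1/2})$ outside an event of probability $3n^{-4/p}$, while $D\leq Cn^{1/p-1/2}$ always. It follows that all eigenvalues of $n\Cov(Du)$ are $1+O(n^{-1/2})$. Therefore $|X_T|^2=nD^2(1+O(n^{-1/2}))$, and $\bE(|X_T|^2/n-1)^2\leq C/n$.\\

(ii) Let $B$ now be the unit ball of $\ell_1^n$, let $\kappa=n^{-3/(2n)}$, and for a small constant $\alpha=\alpha(p)>0$ put
$$K=B\cup\bigcup_{i=1}^n(\kappa B\pm\alpha e_i).$$
Let $\lambda^p+\lambda'^p=1$ with $\lambda\geq\lambda'\geq0$. Then $\lambda'\leq(1-\lambda)/(2^{1/p}-1)$. If $x$ lies in the piece $\kappa_1B+s$ of $K$, where $\kappa_1\in\{\kappa,1\}$, and if $y\in K$, then
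$$\|\lambda x+\lambda'y-s\|_1\leq\lambda\kappa_1+(1-\lambda)\alpha+\lambda'(1+\alpha)\leq\kappa_1 .$$
So $K$ is $p$-convex.

Let $K\subseteq T\subseteq\gamma K$ with $\gamma=1+\frac{\log n}{4n}$, let $Y$ be uniform in $T$, and let $\theta\in S^{n-1}$. Since $\gamma^n\leq n^{1/4}$, we have $\vol(T\setminus\gamma B)\leq2n^{-1/4}\vol B$. The marginals of $B$ are log-concave with variance at most $2/n^2$, so they have exponential tails on the scale $1/n$. Therefore
$$\bP\left(|\theta\cdot Y|>C\log n/n\right)\leq3n^{-1/4}.$$
On the other hand, the symmetric set $B_0=\{y\in\kappa B;\;\|y\|_\infty<\alpha/2\}$ has volume at least $\frac12n^{-3/2}\vol B$, and its translates by $\pm\alpha e_i$ are disjoint subsets of $T$. Hence
$$\bE(\theta\cdot Y)^2\geq\frac{2\alpha^2\vol B_0}{\vol T}\geq cn^{-7/4}.$$
Thus every marginal of $X_T$ is at most $Cn^{-1/8}\log n$ in absolute value with probability $1-o(1)$. Its Kolmogorov distance from $G$ is then at least $\frac12-o(1)$.
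\end{proof}

\end{document}
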